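\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{A\!\!}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\begin{frontmatter}
\title{Restoration of Uniqueness in Infinite-Dimensional LQ Mean Field Games with Bounded Couplings: An Exact Criterion and Sharp Thresholds for Additive Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In finite dimensions, a nondegenerate common noise makes linear-quadratic (LQ) mean field games with bounded Lipschitz couplings uniquely solvable on every time horizon, without monotonicity. We study this effect in Hilbert spaces. The agents' dynamics are given by a $C_0$-semigroup $S$, a bounded control operator $B$ and additive noises, including a trace-class common noise $\sigma_0\,dW_0$. Their costs are coupled through bounded nonlinear functions of the mean state. We prove that weak equilibria exist and are unique in law, for all horizons, all positive quadratic weights and all bounded measurable path-dependent couplings, if and only if $\sigma_0^{-1}BB^*$ is a zero-class admissible observation operator for $S^*$. We then consider couplings that depend only on the terminal mean. If the controllability Gramian is not compact, then for every trace-class noise, even a nondegenerate one, some bounded Lipschitz coupling has a continuum of strong equilibria. For the heat equation on a bounded smooth domain of $\mathbb{R}^d$, with $B=I$, scalar weights and trace-class noise $\sigma_0=(-\Delta)^{-\gamma}$, uniqueness in law holds for all bounded $\alpha$-H\"older terminal couplings, $0<\alpha<1$, if and only if $\gamma<\frac{1+\alpha}{2(1-\alpha)}$. Some trace-class noise has this property if and only if $\alpha>\frac{d-2}{d+2}$.
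\end{abstract}
\end{frontmatter}

\section{Introduction}

Mean field game (MFG) theory describes the equilibria of large populations through a fixed-point problem \cite{HMC,LL}. A representative agent responds optimally to a conjectured behavior of the population, and this response must reproduce the conjecture. Several conjectures may confirm themselves, so uniqueness is usually obtained from a monotonicity condition or from a short time horizon.

A noise shared by all agents \cite{CDL} offers a third route. Foguen Tchuendom \cite{FT} considered scalar linear-quadratic (LQ) MFGs whose coefficients are bounded Lipschitz functions of the mean, and proved that any nonzero common noise yields a unique equilibrium on every horizon. The proof rests on the theory of uniformly elliptic forward-backward systems \cite{D02} and extends to $\mathbb{R}^n$. The result has since been used to select equilibria \cite{DFT} and to learn them \cite{DV}. Delarue \cite{D19} obtained a related theorem for a forward-backward system on $L^2(\mathbb{S}^1;\mathbb{R}^n)$ whose forward part is a heat equation driven by space-time white noise.

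When agents are subject to delays or are governed by partial differential equations, their states lie in a Hilbert space. Such games are studied in \cite{LF24,FGG} in the LQ case and in \cite{FGS,SW} in nonlinear settings. Liu and Firoozi \cite{LF26} added to the LQ model an infinite-dimensional common noise with trace-class covariance. They proved well-posedness on short horizons, and on arbitrary horizons when the common noise is additive and the linear couplings satisfy positivity conditions. Ghilli and Ricciardi \cite{GR} treat more general linear couplings and the master equation, also under structural conditions. In these works the common noise is not the source of uniqueness. A trace-class covariance on an infinite-dimensional space has no bounded inverse, so the ellipticity used in \cite{FT,D19} is not available.

This paper asks which common noises restore uniqueness in the additive-noise version of the model of \cite{LF26}. As in \cite{FT}, the couplings are bounded nonlinear functions of the mean. They enter through the costs. Let $S$ be the semigroup, $B$ the control operator and $\sigma_0$ the Hilbert--Schmidt coefficient of the common noise. Our results are the following.
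\begin{itemize}
\item[(i)] \emph{An exact criterion} (Theorem \ref{thm:criterion}). Weak equilibria exist and are unique in law for all horizons, weights and bounded measurable couplings, which may depend on the past of the mean, if and only if
\[
\lim_{\delta\downarrow0}\ \sup_{|y|\le1}\int_0^\delta\big|\sigma_0^{-1}BB^*S^*(s)y\big|^2ds=0 .
\]
The semigroup is arbitrary and the noise may be degenerate. When the criterion holds and the couplings are Lipschitz, the equilibrium is strong, that is, adapted to the common noise.

\item[(ii)] \emph{Failure of the finite-dimensional theorem} (Theorem \ref{thm:noncompact}). If the controllability Gramian is not compact, then for every trace-class noise there is a bounded Lipschitz function of the terminal mean for which the game has a continuum of strong equilibria. For a unitary group in infinite dimensions, with $B=I$ and no quadratic state cost, this happens for every Lipschitz constant above the bound given by the contraction argument.

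\item[(iii)] \emph{A sharp threshold for the heat equation} (Theorem \ref{thm:heat}). Take $B=I$, scalar weights, a trace-class noise $\sigma_0=(-\Delta)^{-\gamma}$ and $0<\alpha<1$. Every bounded $\alpha$-H\"older function of the terminal mean gives a weak equilibrium that is unique in law if and only if
\[
\gamma<\gamma_\alpha:=\frac{1+\alpha}{2(1-\alpha)} .
\]
In space dimension $d$, some trace-class noise achieves this if and only if $\alpha>(d-2)/(d+2)$. For bounded Lipschitz terminal couplings, every $\gamma$ suffices.
\end{itemize}

The condition in (i) is known in systems theory as zero-class admissibility \cite{XLY,JPP}. We prove its sufficiency by Girsanov's theorem, as is customary for weak solutions of forward-backward equations \cite{MZZ,WZ}, and by a contraction in a small BMO ball in the spirit of Tevzadze \cite{Tev}. The delicate part of its necessity is the case of a finite, positive limit. There we play infinitely many rounds before the terminal time and stop after a random number of them. A similar compression of time underlies the counterexample of Frei and dos Reis \cite{FdR} for quadratic backward systems. In the counterexamples for (ii) and (iii), information enters from infinitely high modes, much as it enters from time zero in Tsirelson's equation \cite{Tsi}.

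The exponent $\gamma_\alpha$ comes from a comparison of scales of a kind familiar for forward equations \cite{CM}. During the last $\tau$ units of time, a self-confirming belief can move the mean by $\delta\approx\tau\delta^\alpha$, that is, by $\tau^{1/(1-\alpha)}$. The modes that respond on this time scale have eigenvalues up to $1/\tau$, and the weakest noise among them has size $\tau^{\gamma+1/2}$. The two sizes agree at $\gamma=\gamma_\alpha$. For $\gamma>1/2$, Girsanov's theorem cannot be applied up to the terminal time, and the proof of uniqueness relies on the multiscale estimate in Proposition \ref{prop:multiscale}.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:measure} solves an abstract fixed-point problem for changes of measure. Section \ref{sec:model} presents the game and its consistency equations. Section \ref{sec:criterion} proves (i), and Section \ref{sec:terminal} proves (ii) and (iii).

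\section{List of Notations}\label{sec:notation}
\begin{itemize}
\item $H,U,V$: real separable Hilbert spaces of states, controls and noises. $\mathcal L$ and $\mathcal L_2$: bounded and Hilbert--Schmidt operators. $\|\cdot\|_{\rm ess}$: essential norm. A positive operator is self-adjoint and nonnegative.
\item A \emph{set-up}: a filtered probability space satisfying the usual conditions, with a cylindrical Wiener process on $V$ relative to its filtration.
\item $\E_t$: conditional expectation given the $\sigma$-field at time $t$. Progressively measurable versions are always chosen. $\|\cdot\|_2$ and $\|\cdot\|_\infty$: the $L^2$ norm and the (essential) supremum norm.
\item $\mathcal E(\int\theta\,dW)$: the stochastic exponential of $\int\langle\theta,dW\rangle$.
\item For $I=[s_0,s_1]$ and a progressively measurable process $\varphi$,
\[
\|\varphi\|_{\PP,I}^2:=\sup_{s\in I}\Big\|\E_s^{\PP}\int_s^{s_1}|\varphi(t)|^2dt\Big\|_\infty .
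\]
\item $\sigma_0^{-1}v$: the preimage of minimal norm of $v\in\ran\sigma_0$. We set $|\sigma_0^{-1}v|=\infty$ for other $v$. Thus $|\sigma_0^{-1}v|=\sup\{\langle v,h\rangle:|\sigma_0^*h|\le1\}$ is a lower semicontinuous seminorm with values in $[0,\infty]$.
\item $C$: a constant that may change from line to line.
\end{itemize}

\section{Self-Consistent Changes of Measure in Hilbert Space}\label{sec:measure}

We first record three standard estimates; see \cite{Kaz} for the first two.

\begin{lemma}\label{lem:bmo}
Let $W$ be the Wiener process of a set-up with probability $\PP$, and let $I=[s_0,s_1]\subset[0,T]$.
\begin{itemize}
\item[(i)] For $s\in I$ and $m\ge1$, $\E_s(\int_s^{s_1}|\varphi|^2dt)^m\le m!\,\|\varphi\|_{\PP,I}^{2m}$.
\item[(ii)] If $\|\theta\|_{\PP,I}^2\le1/12$, then $\mathcal E(\int_{s_0}^{\cdot}\theta\,dW)$ is a martingale on $I$. The associated probability $\PP'$ satisfies $\|\varphi\|_{\PP',I}^2\le2\|\varphi\|_{\PP,I}^2$ for every $\varphi$.
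\item[(iii)] Suppose that $\PP'=\mathcal E(\int\theta\,dW)_T\,\PP$ is a probability and that $\E\int_0^T|\theta|^2dt<\infty$. For every Hilbert space-valued random variable $Y$ that is square integrable under both measures,
\[
|\E_tY-\E'_tY|^2\le\Big(\E_t\int_t^T|\theta|^2ds\Big)\big(\E_t|Y|^2+\E'_t|Y|^2\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write the power as $m!$ times an integral over ordered times and condition successively.

Under the hypothesis of (ii), part (i) gives $\E_s\exp(6\int_s^{s_1}|\theta|^2)\le2$. In particular, Novikov's condition holds. The density $D$ over $[s,s_1]$ satisfies $D^2=\mathcal E(4\int\theta\,dW)^{1/2}\exp(3\int|\theta|^2)$, so $\E_sD^2\le\sqrt2$. The Cauchy--Schwarz inequality and (i) with $m=2$ give (ii).

For (iii), let $D$ be the density over $[t,T]$. Then $\E_tY-\E'_tY=\E_t[Y(1-\sqrt D)(1+\sqrt D)]$. Apply the Cauchy--Schwarz inequality, using $(1+\sqrt D)^2\le2(1+D)$ and
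\[
\E_t(1-\sqrt D)^2=2\E_t(1-\sqrt D)\le-\E_t\log D=\tfrac12\E_t\int_t^T|\theta|^2ds.\qedhere
\]
\end{proof}

Fix a set-up with probability $\QQ$ and Wiener process $\widetilde W$. A \emph{drift} is a progressively measurable $V$-valued process $\theta$, with paths in $L^2(0,T;V)$, for which $\PP^\theta:=\mathcal E(\int\theta\,d\widetilde W)_T\,\QQ$ is a probability. Let $\psi$ be a jointly measurable $V$-valued process that is known at time $T$ but need not be adapted. We look for a drift such that
\begin{equation}\label{eq:self}
\theta(t)=\E^\theta_t\psi(t)\qquad dt\otimes d\QQ\text{-a.e.}
\end{equation}

\begin{assumption}\label{ass:small}
There is a partition of $[0,T]$ into consecutive intervals $I_1,\dots,I_n$ such that $\int_{I_i}|\psi|^2dt\le\varepsilon_0:=1/48$ a.s.\ for every $i$.
\end{assumption}

\begin{theorem}[Existence, Uniqueness and Stability]\label{thm:self}
Under A\ref{ass:small}, equation \eqref{eq:self} has a unique solution $\theta$. Moreover:
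\begin{itemize}
\item[(i)] If $\psi$ is a functional of $\widetilde W$, then $\theta$ is a nonanticipative functional of $\widetilde W$ that does not depend on the set-up.
\item[(ii)] Suppose that $\psi'$ satisfies A\ref{ass:small} with the same partition, and that $\int_0^T|\psi-\psi'|^2dt\le\varepsilon^2$ a.s. Let $\theta'$ be the corresponding solution. Then $|\E_t^\theta Y-\E_t^{\theta'}Y|\le C_n\varepsilon\|Y\|_\infty$ for every $t$ and every bounded $Y$, where $C_n$ depends only on $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the set of progressively measurable $\theta$ with $\|\theta\|^2_{\QQ,I_i}\le2\varepsilon_0$ for all $i$. By Lemma \ref{lem:bmo}(ii), every $\theta\in\mathcal B$ is a drift and $\|\theta\|^2_{\PP^\theta,I_i}\le4\varepsilon_0=1/12$. We may therefore apply that lemma in both directions:
\begin{equation}\label{eq:equiv}
\tfrac12\|\varphi\|^2_{\QQ,I_i}\le\|\varphi\|^2_{\PP^\theta,I_i}\le2\|\varphi\|^2_{\QQ,I_i}.
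\end{equation}
For any drift $\theta$, set $\Psi(\theta)(t)=\E_t^\theta\psi(t)$ and $\varphi^\theta(t)=(\E_t^\theta|\psi(t)|^2)^{1/2}$. Then $|\Psi(\theta)|\le\varphi^\theta$, and the tower property gives $\|\varphi^\theta\|^2_{\PP^\theta,I_i}\le\varepsilon_0$. Hence $\Psi$ maps $\mathcal B$ into itself. The same bound and Lemma \ref{lem:bmo}(ii), applied under $\PP^\theta$, show that every solution of \eqref{eq:self} lies in $\mathcal B$.

Let $\theta,\theta'\in\mathcal B$ and $d_j=\|\theta-\theta'\|_{\QQ,I_j}$. For $t\in I_i$, Lemma \ref{lem:bmo}(iii) and \eqref{eq:equiv} yield
\[
|\Psi(\theta)(t)-\Psi(\theta')(t)|^2\le2\Big(\sum_{j\ge i}d_j^2\Big)\big(\varphi^\theta(t)^2+\varphi^{\theta'}(t)^2\big).
\]
Consequently,
\[
\|\Psi(\theta)-\Psi(\theta')\|_{\QQ,I_i}\le\sqrt{8\varepsilon_0}\sum_{j\ge i}d_j\le\frac12\sum_{j\ge i}d_j .
\]
Thus $\Psi$ is a contraction with ratio $2/3$ for the complete metric $\sum_i4^id_i$ on $\mathcal B$. This proves existence and uniqueness.

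For (i), solve \eqref{eq:self} on the canonical Wiener space. Future increments of $\widetilde W$ are independent of the present $\sigma$-field in any set-up. The canonical solution evaluated at $\widetilde W$ therefore solves \eqref{eq:self} there, and uniqueness applies.

For (ii), replacing $\psi$ by $\psi'$ changes $\Psi(\theta')$ by at most $\sqrt2\,\varepsilon$ in each norm $\|\cdot\|_{\QQ,I_i}$. The two fixed points thus satisfy $\sum_jd_j\le C_n\varepsilon$. We conclude by Lemma \ref{lem:bmo}(iii).
\end{proof}

\section{Hilbert Space-Valued LQ Mean Field Games with Bounded Couplings}\label{sec:model}

\subsection{Limiting Game}

Consider a set-up with filtration $\mathcal F^0$ and Wiener process $W_0$, the common noise. We take its product with a space carrying an initial state $\xi\in L^2(\Omega;H)$ with mean $\bar\xi$ and an independent idiosyncratic Wiener process $W$. Admissible controls are square integrable and progressively measurable for the filtration generated by $\mathcal F^0$, $\xi$ and $W$. The state of the representative agent is
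\begin{equation}\label{eq:state}
x(t)=S(t)\xi+\int_0^tS(t-r)Bu(r)\,dr+\int_0^tS(t-r)\sigma\,dW(r)+\int_0^tS(t-r)\sigma_0\,dW_0(r).
\end{equation}
Given a continuous $\mathcal F^0$-adapted mean field $\bar x$, the agent minimizes
\begin{equation}\label{eq:cost}
J(u)=\E\int_0^T\big(|u|^2+\langle Mx,x\rangle-2\langle f(t,\bar x),x\rangle\big)dt+\E\big(\langle Gx(T),x(T)\rangle-2\langle g(\bar x),x(T)\rangle\big).
\end{equation}
The following two assumptions are in force throughout.

\begin{assumption}\label{ass:operators}
$S$ is a $C_0$-semigroup on $H$ with generator $A$, $B\in\mathcal L(U;H)$, and $\sigma,\sigma_0\in\mathcal L_2(V;H)$. The weights $M,G\in\mathcal L(H)$ are positive.
\end{assumption}

\begin{assumption}\label{ass:couplings}
The couplings $f:[0,T]\times C([0,T];H)\to H$ and $g:C([0,T];H)\to H$ are bounded and Borel. The value $f(t,\bar x)$ depends only on $\bar x|_{[0,t]}$.
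\end{assumption}

The covariance of the $Q_0$-Wiener process of \cite{LF26} is absorbed in $\sigma_0$. Up to terms that the agent does not control, a tracking cost $|G^{1/2}(x(T)-\widehat F_2(\bar x(T)))|^2$ corresponds to $g(\bar x)=G\widehat F_2(\bar x(T))$, and similarly for the running cost.

\begin{definition}
A \emph{weak equilibrium}, or simply an \emph{equilibrium}, is a set-up with a mean field $\bar x$ whose optimal state $x^\circ$ satisfies $\bar x(t)=\E[x^\circ(t)\,|\,\mathcal F_t^0]$ for all $t$. It is \emph{strong} if $\bar x$ is adapted to the completed filtration of $W_0$. \emph{Uniqueness in law} means that $(\bar x,W_0)$ has the same law in all equilibria.
\end{definition}

\subsection{Optimal Control and Resulting Mean Field Equations}

Let $\Pi$ be the strongly continuous positive mild solution of the Riccati equation
\[
\dot\Pi+A^*\Pi+\Pi A-\Pi BB^*\Pi+M=0,\qquad\Pi(T)=G,
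\]
which exists on every horizon \cite{Ich}. Let $\Phi(t,s)$ be the evolution family of $A-BB^*\Pi(t)$. For a path $w\in C([0,T];H)$, define
\begin{equation}\label{eq:p}
p(t,w)=\Phi(T,t)^*g(w)+\int_t^T\Phi(r,t)^*f(r,w)\,dr .
\end{equation}

\begin{proposition}[Consistency Equations]\label{prop:consistency}
The unique optimal control is $u^\circ=-B^*(\Pi x-q)$, where $q(t)=\E[p(t,\bar x)\,|\,\mathcal F^0_t]$. The mean field $\bar x$ is an equilibrium if and only if
\begin{equation}\label{eq:consistency}
\bar x(t)=\Phi(t,0)\bar\xi+\int_0^t\Phi(t,r)BB^*q(r)\,dr+\int_0^t\Phi(t,r)\sigma_0\,dW_0(r),\qquad q(t)=\E_t\,p(t,\bar x).
\end{equation}
\end{proposition}

\begin{proof}
The substitution $v=u+B^*\Pi x$ is a bijection of the admissible controls. It turns \eqref{eq:state} into the same formula with $(\Phi,v)$ in place of $(S,u)$. By the classical completion of squares \cite{Ich}, the quadratic terms of \eqref{eq:cost} equal $\E\int_0^T|v|^2dt$ plus a constant. By Fubini's theorem, the linear terms equal $-2\E\int_0^T\langle B^*p(t,\bar x),v(t)\rangle dt$ plus a constant. Since $v$ is adapted and $(\xi,W)$ is independent of $\mathcal F^0_T$, we may replace $p$ by $q$. The minimizer is $v=B^*q$. Conditioning the optimal state on $\mathcal F_t^0$ gives \eqref{eq:consistency}.
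\end{proof}

\section{Fixed-Point Problem: An Exact Criterion for Arbitrary Finite Time Horizons}\label{sec:criterion}

Define
\begin{equation}\label{eq:kappa}
\Gamma:=\sigma_0^{-1}BB^*,\qquad\kappa(\delta):=\sup_{|y|\le1}\int_0^\delta|\Gamma S^*(s)y|^2ds\in[0,\infty].
\end{equation}
The operator $\Gamma$ may be unbounded and need not be densely defined. The function $\kappa$ is nondecreasing and depends only on $(A,B,\sigma_0)$.

\begin{theorem}[Exact Criterion]\label{thm:criterion}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\kappa(0+)=0$.
\item[(b)] For all $T>0$, $M$, $G$, $\bar\xi$ and all couplings satisfying A\ref{ass:couplings}, an equilibrium exists and is unique in law.
\item[(c)] For some $T>0$, with $M=G=0$, $f=0$ and $\bar\xi=0$, every bounded Borel $g:C([0,T];H)\to H$ admits at most one equilibrium law.
\end{itemize}
Suppose that they hold, and that $g$ and $f(t,\cdot)$ are also Lipschitz for the supremum norm, uniformly in $t$. Then every set-up carries exactly one equilibrium, and it is strong.
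\end{theorem}

Clearly (b) implies (c). The next subsection proves that (a) implies (b) and the last assertion. The one after it proves that (c) implies (a).

\subsection{Existence and Uniqueness Results}

\begin{proof}[Proof that (a) implies (b)]
Fix a path $w$ and write $p(t)=p(t,w)$. For $t\le s_1\le T$, the variation of constants formula gives
\[
p(t)=S^*(s_1-t)p(s_1)+\int_t^{s_1}S^*(r-t)\big(f(r,w)-\Pi(r)BB^*p(r)\big)dr .
\]
By Minkowski's inequality,
\begin{equation}\label{eq:energy}
\Big(\int_{s_0}^{s_1}|\Gamma p(t,w)|^2dt\Big)^{1/2}\le C\kappa(s_1-s_0)^{1/2}\Big(|g(w)|+\sup_r|f(r,w)|\Big).
\end{equation}
By (a), there is a partition for which $\Gamma p(\cdot,w)$ satisfies A\ref{ass:small} for all $w$ simultaneously.

On the canonical Wiener space $(\QQ,\widetilde W)$, take the continuous version \cite{DPZ} of
\begin{equation}\label{eq:X}
X(t)=\Phi(t,0)\bar\xi+\int_0^t\Phi(t,r)\sigma_0\,d\widetilde W(r).
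\end{equation}
Let $\theta$ solve \eqref{eq:self} with $\psi=\Gamma p(\cdot,X)$. Under $\PP^\theta$, the process $W_0=\widetilde W-\int\theta\,dt$ is a Wiener process, and $\sigma_0\theta(t)=BB^*\E_t^\theta p(t,X)$. Thus $\bar x=X$ satisfies \eqref{eq:consistency}.

Conversely, consider any equilibrium, with probability $\PP$. Set $\theta(t)=\E_t\Gamma p(t,\bar x)$. Then $\sigma_0\theta=BB^*q$ and $\|\theta\|^2_{\PP,I_i}\le\varepsilon_0$. By Lemma \ref{lem:bmo}(ii), $\QQ=\mathcal E(-\int\theta\,dW_0)_T\,\PP$ is a probability, under which $\widetilde W=W_0+\int\theta\,dt$ is a Wiener process. We have $\bar x=X$ and $\PP=\PP^\theta$, and $\theta$ solves \eqref{eq:self}. Theorem \ref{thm:self}(i) identifies $\theta$ as a fixed functional of $\widetilde W$. This determines the law of $(\bar x,W_0)$.
\end{proof}

\begin{proof}[Proof of the assertion on Lipschitz couplings]
We keep the notation of the last paragraph and fix $t$. For an $\mathcal F^0_t$-measurable path $w\in C([0,t];H)$, let $X^w$ equal $w$ on $[0,t]$, and set
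\[
X^w(s)=\Phi(s,t)w(t)+\int_t^s\Phi(s,r)\sigma_0\,d\widetilde W(r),\qquad s\ge t.
\]
Let $\theta^w$ solve \eqref{eq:self} on $[t,T]$ with $\psi=\Gamma p(\cdot,X^w)$, and put $q^w=\E_t^{\theta^w}p(t,X^w)$.

If $\sup|w-w'|\le\varepsilon$ a.s., then $\sup|X^w-X^{w'}|\le C\varepsilon$. The estimate \eqref{eq:energy} also applies to differences, because $p$ is linear in the values of $(f,g)$. Theorem \ref{thm:self}(ii) therefore gives $|q^w-q^{w'}|\le C\varepsilon$, with $C$ independent of $t$.

For deterministic $w$, the vector $q^w=:\eta(t,w)$ is deterministic by Theorem \ref{thm:self}(i), and it is Lipschitz in $w$. The identity $q^w=\eta(t,w)$ extends to countably valued $w$ by pasting solutions, and to every $w$ by uniform approximation. In particular, $q(t)=\eta(t,\bar x|_{[0,t]})$.

Let $\mathcal G$ be generated by $W_0|_{[0,t]}$. Let $\widehat x$ be the right-hand side of the first equation of \eqref{eq:consistency} on $[0,t]$, with $q$ replaced by $\E[q\,|\,\mathcal G]$. This path is $\mathcal G$-measurable. For $s\le t$,
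\[
\|q(s)-\E[q(s)|\mathcal G]\|_2\le\|\eta(s,\bar x|_{[0,s]})-\eta(s,\widehat x|_{[0,s]})\|_2\le C\int_0^s\|q(r)-\E[q(r)|\mathcal G]\|_2\,dr .
\]
By Gr\"onwall's inequality, $q$ and $\bar x$ are adapted to $W_0$. Uniqueness in law shows that $\bar x$ is the same functional of $W_0$ in every equilibrium. This functional solves \eqref{eq:consistency} on any set-up.
\end{proof}

\subsection{Non-Uniqueness Results}

Fix any $T>0$ and take $M=G=0$, $f=0$ and $\bar\xi=0$. Then $\Phi(t,s)=S(t-s)$. Let $X$ be as in \eqref{eq:X}, and set $\psi_y(t)=\Gamma S^*(T-t)y$. If (a) fails, one of the next two propositions applies. Together they prove that (c) implies (a).

\begin{proposition}[Infinite Energy]\label{prop:infinite}
If $\kappa(T)=\infty$, some bounded Borel $g$ has two strong equilibria with mutually singular laws.
\end{proposition}

\begin{proof}
By Fatou's lemma, the seminorm $y\mapsto\|\psi_y\|_{L^2(0,T)}$ is lower semicontinuous. If it were finite everywhere, it would be bounded by Baire's theorem. Choose $y$ at which it is infinite, and let
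\[
h(t)=\int_0^tS(t-r)BB^*S^*(T-r)y\,dr .
\]
The Cameron--Martin space of $X$ consists of the paths $\int_0^\cdot S(\cdot-r)\sigma_0\theta(r)dr$ with $\theta\in L^2(0,T;V)$. Convolution with $S$ is injective on $L^2(0,T;H)$, so $h$ is not in this space. The laws of $X$ and $X+h$ are therefore mutually singular \cite{DPZ}. Take a Borel set $E$ that is null for $X$ and has full measure for $X+h$, and put $g=y\mathbf 1_E$. With $W_0=\widetilde W$, both $X$ and $X+h$ solve \eqref{eq:consistency}.
\end{proof}

In the remaining case, no constant belief can be detected with certainty from the path. We use a sequence of rounds instead. In each round a signal decides whether to stop, and this signal is pushed upward when agents expect a stop in the following round.

\begin{proposition}[Finite Energy]\label{prop:critical}
If $\kappa(T)<\infty$ and $\kappa(0+)>0$, some bounded Borel $g$ has two equilibria with different laws.
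\end{proposition}

\begin{proof}
\emph{Step 1: constants and rounds.} Write $\kappa=\kappa(T)$, and set
\[
\rho=\tfrac12\kappa(0+)^{1/2},\qquad\bar\pi=\frac{\rho^2}{16\kappa}\le\frac1{64},\qquad L=\frac{8(2\ell+1)}{\bar\pi\rho}.
\]
Let $\mathcal Q$ be the standard Gaussian tail function. Since $L$ grows linearly in $\ell$, we can fix $\ell>0$ so large that
\begin{equation}\label{eq:ell}
L\ge2,\qquad\mathcal Q(\ell)<\bar\pi/2,\qquad\mathcal Q(\ell-\sqrt\kappa-1)\le L^{-2}.
\end{equation}
We choose orthonormal vectors $y_0,y_1,\dots$ and times $s_1<s_2<\cdots\uparrow T$ such that, with $I_k=[s_k,s_{k+1}]$,
\begin{equation}\label{eq:rounds}
\|\psi_{y_k}\|_{L^2(I_k)}\ge\rho,\qquad\|\psi_{y_{k-1}}\|_{L^2(s_k,T)}\le1/L,\qquad k\ge1 .
\end{equation}
To do so, start from any unit vector $y_0$ and a time $s_1$ close to $T$. Suppose that $y_0,\dots,y_{k-1}$ and $s_k$ have been chosen. As $s\uparrow T$, the norm of the map $y\mapsto\psi_y|_{(s,T)}$ tends to zero on the span of these vectors, while its norm on $H$ stays at least $2\rho$. Hence some unit vector $y_k$ orthogonal to that span satisfies $\|\psi_{y_k}\|_{L^2(s_k,T)}>\rho$. It remains to take $s_{k+1}$ close enough to $T$.

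Define the signals, the stopping index and the coupling by
\[
\chi_k=\frac{\psi_{y_k}}{\|\psi_{y_k}\|_{L^2(I_k)}},\qquad z_k=\int_{I_k}\langle\chi_k,d\widetilde W\rangle,\qquad\nu=\min\{k\ge1:z_k>\ell\},\qquad g=Ly_{\nu-1},
\]
with $g=0$ if $\nu=\infty$. Under $\QQ$ the $z_k$ are independent standard Gaussians, so $\nu<\infty$ a.s. For $h\in\mathcal D(A^*)$ we have
\[
\langle\sigma_0^*h,\widetilde W(t)\rangle=\langle X(t),h\rangle-\int_0^t\langle X(r),A^*h\rangle dr .
\]
The vectors $\sigma_0^*h$ are dense in $(\ker\sigma_0)^\perp$, where $\chi_k$ takes its values. Thus the $z_k$, and hence $g$, may be taken to be Borel functions of the path $X$.

\emph{Step 2: one round.} For $|v|\le L$, solve \eqref{eq:self} on $I_k$ with
\[
\psi=\mathbf 1_{\{z_k\le\ell\}}\psi_v+\mathbf 1_{\{z_k>\ell\}}L\psi_{y_{k-1}} .
\]
This process is dominated by a deterministic $L^2$ function. Hence A\ref{ass:small} holds, and the partition can be kept fixed in a neighborhood of $v$. The solution has the form
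\begin{equation}\label{eq:round}
\theta(t)=\pi(t)\psi_v(t)+(1-\pi(t))L\psi_{y_{k-1}}(t),\qquad\pi(t)=\E_t^\theta\mathbf 1_{\{z_k\le\ell\}} .
\end{equation}
By Theorem \ref{thm:self}, the continuation probability $P_k(v):=\pi(s_k)$ is deterministic and continuous in $v$.

Under $\PP^\theta$ we have $z_k=n_k+\int_{I_k}\langle\chi_k,\theta\rangle dt$, where $n_k$ is a standard Gaussian. By \eqref{eq:rounds}, the integral is at most $\sqrt\kappa|v|+1$ in absolute value. Put $\varepsilon_1=\mathcal Q(\ell+\sqrt\kappa L+1)\in(0,L^{-2}]$. Then
\begin{equation}\label{eq:quiet}
P_k(v)\le1-\varepsilon_1\ \text{ if }|v|\le L,\qquad P_k(v)\ge1-L^{-2}\ \text{ if }|v|\le1 .
\end{equation}
We claim that also
\begin{equation}\label{eq:active}
P_k(v)\le\bar\pi\quad\text{if }|v|\le L\text{ and }|v-Ly_k|\le2L\bar\pi .
\end{equation}
Suppose instead that $P_k(v)>\bar\pi$. Let $E=\{z_k\le\ell,\ \inf_{I_k}\pi\ge\bar\pi/2\}$. Stopping the martingale $\pi$ when it first falls below $\bar\pi/2$ shows that $\PP^\theta(E)\ge\bar\pi/2$.

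Write $\psi_v=L(\psi_{y_k}+e)$, where $\|e\|_{L^2}^2\le4\kappa\bar\pi^2=\bar\pi\rho^2/4$. Pointwise in time, $\langle\psi_{y_k},\psi_{y_k}+e\rangle\ge\frac12(|\psi_{y_k}|^2-|e|^2)$. With $\rho_k=\|\psi_{y_k}\|_{L^2(I_k)}\ge\rho$, we obtain on $E$
\[
\int_{I_k}\langle\chi_k,\theta\rangle dt\ge\frac L{2\rho_k}\Big(\frac{\bar\pi\rho_k^2}2-\frac{\bar\pi\rho^2}4\Big)-1\ge\frac{L\bar\pi\rho}8-1=2\ell .
\]
Thus $n_k\le-\ell$ on $E$, which contradicts \eqref{eq:ell}. This proves \eqref{eq:active}.

\emph{Step 3: two consistent sequences.} For $\boldsymbol\pi=(\pi_k)_{k\ge1}\in[0,1-\varepsilon_1]^{\mathbb N}$, set
\[
v_k(\boldsymbol\pi)=L\sum_{j\ge k}\pi_k\cdots\pi_{j-1}(1-\pi_j)\,y_{j-1}.
\]
The weights sum to one and decay geometrically, uniformly in $\boldsymbol\pi$. Hence $|v_k|\le L$, and $v_k$ is continuous for the product topology. Moreover,
\begin{equation}\label{eq:recursion}
v_k=\pi_kv_{k+1}+(1-\pi_k)Ly_{k-1}.
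\end{equation}
If all $\pi_j\ge1-L^{-2}$, every weight is at most $L^{-2}$, and orthonormality gives $|v_k|\le1$. If all $\pi_j\le\bar\pi$, then \eqref{eq:recursion} gives $|v_{k+1}-Ly_k|\le2L\bar\pi$. By \eqref{eq:quiet} and \eqref{eq:active}, the continuous map $\boldsymbol\pi\mapsto(P_k(v_{k+1}(\boldsymbol\pi)))_{k\ge1}$ preserves each of the disjoint compact convex sets
\[
[1-L^{-2},1-\varepsilon_1]^{\mathbb N}\qquad\text{and}\qquad[0,\bar\pi]^{\mathbb N}.
\]
By the Schauder--Tychonoff theorem, it has a fixed point in each.

\emph{Step 4: pasting the rounds.} Fix one of these fixed points, and let $\pi^k(t)$ be the process in \eqref{eq:round} for $v=v_{k+1}$. Set $Y=v_1$ on $[0,s_1]$. For $t\in I_k$, set
\[
Y(t)=\begin{cases}\pi^k(t)v_{k+1}+(1-\pi^k(t))Ly_{k-1}&\text{on }\{\nu\ge k\},\\ g&\text{on }\{\nu<k\}.\end{cases}
\]
The pieces agree at the times $s_k$ by \eqref{eq:recursion}. Let $\theta(t)=\Gamma S^*(T-t)Y(t)$. Its energy on each $[0,s_{n+1}]$ is bounded. After round $\nu$ it equals $\psi_g$, whose energy is at most $\kappa L^2$. Its paths therefore lie in $L^2(0,T;V)$, $\QQ$-a.s., and
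\[
\E^\QQ\Big[\mathcal E\Big(\int\theta\,d\widetilde W\Big)_T\mathbf 1_{\{\nu\le n\}}\Big]=1-\pi_1\cdots\pi_n\longrightarrow1 .
\]
Thus $\PP^\theta$ is a probability equivalent to $\QQ$. Under it, $Y$ is a bounded martingale by Step 2, and $Y(t)=g$ for $t$ close to $T$. Hence $\sigma_0\theta(t)=BB^*S^*(T-t)\E_t^\theta g(X)$, and $X$ is an equilibrium under $\PP^\theta$. The two fixed points give different values of $\PP^\theta(\nu=1)=1-\pi_1$.
\end{proof}

\subsection{Discussion of the Criterion}

If $\ran BB^*\subset\ran\sigma_0$, then $\Gamma$ is bounded by the closed graph theorem, and $\kappa(\delta)=O(\delta)$. This covers equations with delay in the state, lifted to $\mathbb R^n\times L^2(-r,0;\mathbb R^n)$, when the control acts on the present state and the common noise is nondegenerate on $\mathbb R^n$. A finite-dimensional noise then restores uniqueness in an infinite-dimensional game.

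For bounded $A$, this inclusion is also necessary. Indeed, the identity $y=S^*(s)y-\int_0^sS^*(s-r)A^*y\,dr$ gives $\sqrt\delta\,|\Gamma y|\le\kappa(\delta)^{1/2}(1+\delta\|A\|)|y|$. In finite dimensions the criterion is therefore $\ran B\subset\ran\sigma_0$.

Now let $A$ be the Dirichlet Laplacian on a bounded smooth domain of $\mathbb R^d$, with eigenpairs $(-\lambda_n,e_n)$, and let $B=I$. For $\sigma_0=(-A)^{-\gamma}$,
\[
\kappa(\delta)=\tfrac12\sup_n\lambda_n^{2\gamma-1}\big(1-e^{-2\lambda_n\delta}\big).
\]
The criterion reads $\gamma<1/2$, and $\gamma=1/2$ is the case of Proposition \ref{prop:critical}. By Weyl's law $\lambda_n\asymp n^{2/d}$, this noise is trace class exactly when $\gamma>d/4$. For a general $\sigma_0$ we have $|\sigma_0^{-1}e_n|\ge1/|\sigma_0^*e_n|$, so the criterion forces $|\sigma_0^*e_n|^2\ge(C\lambda_n)^{-1}$. It can thus be met by a trace-class noise if and only if $d=1$. The next section shows how much regularity of a terminal coupling makes up for this in higher dimensions.

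\section{Fixed-Point Problem: Lipschitz and H\"older Terminal Couplings}\label{sec:terminal}

From now on $f=0$, and the terminal coupling is $g(\bar x(T))$ for a bounded map $g:H\to H$. Set
\[
a(t)=\Phi(T,t)BB^*\Phi(T,t)^*,\qquad b(t)=\Phi(T,t)\sigma_0,\qquad R=\int_0^Ta(t)\,dt,\qquad a_0=\sup_t\|a(t)\| .
\]
In terms of $z(t)=\Phi(T,t)\bar x(t)$ and $Y(t)=\E_tg(\bar x(T))$, the consistency equations become
\begin{gather}
dz=aY\,dt+b\,dW_0,\qquad Y\text{ is a bounded martingale},\label{eq:pair}\\
z(0)=\Phi(T,0)\bar\xi,\qquad Y(T)=g(z(T)).\label{eq:boundary}
\end{gather}
Conversely, a solution of \eqref{eq:pair}--\eqref{eq:boundary} gives an equilibrium with $q(t)=\Phi(T,t)^*Y(t)$ and $\bar x(T)=z(T)$. A \emph{pair} will mean an adapted solution $(z,Y)$ of \eqref{eq:pair} alone, on some interval $[t_0,T]$ and some set-up.

\subsection{Existence and Uniqueness Results}

\begin{assumption}\label{ass:smoothing}
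For $t<T$, the operator $c(t):=\Gamma\Phi(T,t)^*$ belongs to $\mathcal L(H;V)$. Its norm is bounded on each $[0,t_1]$ with $t_1<T$.
\end{assumption}

Under this assumption $a=bc$, so a bounded change of $Y$ away from the terminal time can be produced by a change of measure.

\begin{proposition}[Lipschitz Couplings]\label{prop:lipschitz}
Suppose that A\ref{ass:smoothing} holds, and let $h:H\to H$ be Lipschitz with $|h|\le K$. There is a continuous map $\eta:[0,T]\times H\to H$, Lipschitz in space uniformly in time, with $|\eta|\le K$ and $\eta(T,\cdot)=h$, that has the following properties.
\begin{itemize}
\item[(i)] On any set-up, $\eta(t,z(t))$ is a martingale on every interval on which
\begin{equation}\label{eq:closed}
dz=a\,\eta(t,z)\,dt+b\,dW_0 .
\end{equation}
\item[(ii)] For a pair $(z,Y)$, put $\Delta(t)=\|Y(t)-\eta(t,z(t))\|_\infty$. If $t_0\le t\le t_1<T$, then $\Delta(t)\le C(t_1)\Delta(t_1)$. The constant $C(t_1)$ depends only on $K$, $T$ and $\sup_{[0,t_1]}\|c\|$.
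\end{itemize}
The game with coupling $h$ has exactly one equilibrium on each set-up, and it is strong.
\end{proposition}

\begin{proof}
Let $L$ be the Lipschitz constant of $h$, and choose $\delta\in(0,T]$ with $4a_0L\delta\le1$. Consider continuous maps $\eta$ on $[T-\delta,T]\times H$ that are bounded by $K$ and $2L$-Lipschitz in space. Send such a map to $(t,x)\mapsto\E h(z^{t,x}(T))$, where $z^{t,x}$ solves \eqref{eq:closed} from $(t,x)$. By Gr\"onwall's inequality, the image is $Le^{1/2}$-Lipschitz, and the transformation contracts the supremum norm by the factor $a_0L\delta e^{1/2}<1$. Its fixed point satisfies (i) by the Markov property.

Suppose that $\eta$ has been constructed on $[t_0,T]$ and satisfies (i). We show that it satisfies (ii) there. Let $w=Y-\eta(\cdot,z)$. Under the probability $\PP^0$ with density $\mathcal E(-\int_t^{\cdot}cw\,dW_0)_{t_1}$, the process $z$ solves \eqref{eq:closed} on $[t,t_1]$. Hence
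\[
w(t)=\E_tw(t_1)+(\E_t-\E^0_t)\,\eta(t_1,z(t_1)).
\]
Let $\Delta^*(t)=\sup_{[t,t_1]}\Delta$. Lemma \ref{lem:bmo}(iii) gives
\[
\Delta^*(t)^2\le2\Delta(t_1)^2+4K^2\sup_{[0,t_1]}\|c\|^2\int_t^{t_1}\Delta^*(s)^2ds,
\]
and (ii) follows from Gr\"onwall's inequality.

Apply (ii) with $t_1=T-\delta$ to the pair $(z^{t,x+y}-y,\ \eta(\cdot,z^{t,x+y}))$. This gives
\[
|\eta(t,x+y)-\eta(t,x)|\le2L\,C(T-\delta)\,|y|,\qquad t_0\le t\le T-\delta .
\]
The bound does not depend on $t_0$. As in \cite{D02}, the local construction can therefore be repeated with a fixed step until time zero is reached.

Solving \eqref{eq:closed} yields a strong equilibrium. Let $(z,Y)$ be any equilibrium, and let $t\ge T-\delta$. Let $z'$ solve \eqref{eq:closed} from $(t,z(t))$ on the same set-up. Then $D=\|h(z(T))-h(z'(T))\|_\infty$ satisfies $D\le a_0L\delta D$, so $D=0$ and $\Delta(t)=0$. By (ii), $\Delta$ vanishes on $[0,T]$. Thus $z$ solves \eqref{eq:closed}, which has a unique solution.
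\end{proof}

The next estimate is the main step for H\"older couplings. Its constant does not depend on the Lipschitz constant of $h$.

\begin{proposition}[Multiscale Stability]\label{prop:multiscale}
Let $0<\alpha<1$. Suppose that A\ref{ass:smoothing} holds with
\begin{equation}\label{eq:rate}
\|c(t)\|\le C(T-t)^{-\gamma}\quad\text{for some }\gamma<\gamma_\alpha .
\end{equation}
Let $g$ be $\alpha$-H\"older with $|g|\le K$. There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$. If $h$ is Lipschitz with $|h|\le K$ and $|h-g|\le\varepsilon$, if $\eta$ is its field from Proposition \ref{prop:lipschitz}, and if $(z,Y)$ is a pair on $[t_0,T]$ with $|Y(T)-g(z(T))|\le\varepsilon$, then
\[
\Delta(t)=\|Y(t)-\eta(t,z(t))\|_\infty\le C\varepsilon,\qquad t_0\le t\le T .
\]
\end{proposition}

\begin{proof}
Put $\beta=\alpha/(1-\alpha)=\gamma_\alpha-\frac12$. Increasing $\gamma$ if necessary, we assume that $0\le\gamma-\frac12<\beta$. Then
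\[
\vartheta:=\alpha-(1-\alpha)(\gamma-\tfrac12)>0 .
\]
The constants below do not depend on $h$, $\varepsilon$ or the pair. All time intervals are intersected with $[t_0,T]$.

\emph{Step 1: an estimate that does not use the noise.} Take two pairs on $[t,T]$, on the same set-up, that both satisfy the terminal condition up to $\varepsilon$. Suppose that their states at time $t$ are a.s.\ within distance $\rho$. Then $D=\|Y(T)-Y'(T)\|_\infty$ bounds $|Y-Y'|$ at all times, and
\[
D\le2\varepsilon+C\big(\rho+a_0(T-t)D\big)^\alpha .
\]
By Young's inequality, $D\le C(\varepsilon+\rho^\alpha+(T-t)^\beta)$. Taking for one or both pairs a solution of \eqref{eq:closed}, we obtain
\begin{align}
\Delta(t)&\le C\big(\varepsilon+(T-t)^\beta\big),\label{eq:rough}\\
|\eta(t,x)-\eta(t,x')|&\le C\big(\varepsilon+|x-x'|^\alpha+(T-t)^\beta\big).\label{eq:modulus}
\end{align}

\emph{Step 2: perturbations of the size of the noise.} Let $\tau\le\min(1,T/2)$ satisfy $\tau^\beta\ge\varepsilon$. Set
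\[
t_1=T-\tau,\qquad I=[T-2\tau,t_1],\qquad r=\tau^{\gamma-1/2}\ge\tau^\beta,\qquad w=Y-\eta(\cdot,z).
\]
For a bounded progressively measurable $H$-valued process $v$, let $\PP^v$ have density $\mathcal E(\int\mathbf 1_I\,c(v-w)\,dW_0)_T$. Under $\PP^v$ there is a Wiener process $W^v$ such that
\[
dz=a\big(\eta(t,z)+v\big)dt+b\,dW^v\quad\text{on }I .
\]
In particular, $\PP^w=\PP$.

Suppose that $|v|\le r$, and let $s\in I$. Let $z'$ solve \eqref{eq:closed} from $(s,z(s))$ with the noise $W^v$. By \eqref{eq:modulus}, the distance $\delta=\sup_{[s,t_1]}|z-z'|$ satisfies $\delta\le C\tau(r+\delta^\alpha)$. Hence
\[
\delta\le C\big(\tau r+\tau^{1/(1-\alpha)}\big)\le C\tau r .
\]
We also have $\tau^\beta\le(\tau r)^\alpha$. Since $\E^v_s\eta(t_1,z'(t_1))=\eta(s,z(s))$, a second use of \eqref{eq:modulus} gives
\begin{equation}\label{eq:response}
\big|\E_s^v\eta(t_1,z(t_1))-\eta(s,z(s))\big|\le C(\tau r)^\alpha=C\tau^\vartheta r .
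\end{equation}

\emph{Step 3: smaller perturbations.} We now show that a bound like \eqref{eq:response} holds for $v=w$, with $r$ replaced by the size of $w$. Fix a unit vector $e\in H$. Under $\PP^0$, the process $N(t)=\langle e,\eta(t,z(t))\rangle$ is a bounded continuous martingale on $I$. Let $\zeta$ be the $V$-valued density of its covariation with $W^0$. By Girsanov's theorem,
\begin{equation}\label{eq:linear}
\E_s^vN(t_1)-N(s)=\E_s^v\int_s^{t_1}\langle c^*\zeta,v\rangle\,dt
\end{equation}
for every bounded $v$. The local martingales involved are martingales, because the quadratic variation of $N$ and the densities have moments of all orders.

Choose $v=r\,c^*\zeta/|c^*\zeta|$, with $v=0$ where $c^*\zeta=0$. By \eqref{eq:response} and \eqref{eq:linear},
\[
\E^v_s\int_s^{t_1}|c^*\zeta|\,dt\le C\tau^\vartheta,\qquad s\in I .
\]
By Lemma \ref{lem:bmo}(i), the conditional second moment of this integral under $\PP^v$ is at most $C\tau^{2\vartheta}$. By \eqref{eq:rough}, $|w|\le Cr$ on $I$, and so
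\[
\int_I|c(v-w)|^2dt\le C\tau^{1-2\gamma}r^2=C .
\]
The density of $\PP$ with respect to $\PP^v$ over $[s,t_1]$ therefore has conditional second moment at most $C$. The Cauchy--Schwarz inequality yields $\E_s\int_s^{t_1}|c^*\zeta|dt\le C\tau^\vartheta$ under $\PP$ itself.

Since $Y$ is a $\PP$-martingale, $\langle e,w(s)\rangle=\E_s\langle e,w(t_1)\rangle+\E_sN(t_1)-N(s)$. Apply \eqref{eq:linear} with $v=w$, and let $e$ range over a countable dense set of unit vectors. We obtain, for a constant $C_1$,
\begin{equation}\label{eq:dyadic}
\sup_I\Delta\le\Delta(T-\tau)+C_1\tau^\vartheta\sup_I\Delta .
\end{equation}

\emph{Step 4: summation over scales.} Fix $\tau_0\le\min(1,T/2)$ with $C_1\tau_0^\vartheta\le1/2$, and let $\tau_j=2^{-j}\tau_0$. For $\varepsilon\le\tau_0^\beta$, let $n$ be the largest integer with $\tau_n^\beta\ge\varepsilon$. By \eqref{eq:rough}, $\Delta\le C\varepsilon$ on $[T-\tau_n,T]$. Applying \eqref{eq:dyadic} with $\tau=\tau_n,\dots,\tau_0$ gives
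\[
\sup_{[T-\tau_0,T]}\Delta\le C\varepsilon\prod_{j\ge0}\big(1-C_1\tau_j^\vartheta\big)^{-1}\le C\varepsilon .
\]
Proposition \ref{prop:lipschitz}(ii) with $t_1=T-\tau_0$ covers the remaining times.
\end{proof}

\begin{theorem}[H\"older Couplings]\label{thm:holder}
Let $0<\alpha<1$, and suppose that A\ref{ass:smoothing} and \eqref{eq:rate} hold. For every bounded $\alpha$-H\"older $g:H\to H$, an equilibrium exists and is unique in law.
\end{theorem}

\begin{proof}
Let $K=\sup|g|$. The restriction of $g$ to a maximal $\rho$-separated subset of $H$ is $C\rho^{\alpha-1}$-Lipschitz. By Kirszbraun's theorem \cite[Theorem 1.12]{BL}, it extends to a map $H\to H$ with the same Lipschitz constant. This extension is within $C\rho^\alpha$ of $g$, and it remains so after projection onto the ball of radius $K$. We thus obtain Lipschitz maps $h_n$ with $|h_n|\le K$ that converge uniformly to $g$. Let $\eta_n$ be their fields.

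Apply Proposition \ref{prop:multiscale} to $\eta_n$ and to the pair generated by $\eta_m$ from an arbitrary point $(t,x)$. It shows that $(\eta_n)$ is uniformly Cauchy. Its limit $\eta$ is bounded and continuous, and $\eta(T,\cdot)=g$.

By the same proposition, every equilibrium satisfies $Y(t)=\eta(t,z(t))$, so $z$ solves \eqref{eq:closed}. The drift of this equation is $b\,c\eta$, and $c\eta$ is bounded on each $[0,t_1]$ with $t_1<T$. Girsanov's theorem therefore determines the law of $(z,W_0)$ on $[0,t_1]$, and hence on $[0,T]$ by continuity. By \eqref{eq:consistency}, this determines the law of $(\bar x,W_0)$.

For existence, let $z=\Phi(T,0)\bar\xi+\int b\,d\widetilde W$ on the canonical Wiener space over $[0,T)$. The measures with densities $\mathcal E(\int c\eta(t,z)\,d\widetilde W)_{t_1}$, $t_1<T$, are consistent. By Kolmogorov's theorem they extend to one probability, under which $z$ solves \eqref{eq:closed} on $[0,T)$. Both $z$ and its driving Wiener process extend continuously to $T$, since $a\eta$ and $\|b\|_{\mathcal L_2}$ are bounded. On $[0,t_1]$, the densities built from $\eta_n$ converge in $L^1$ to the one built from $\eta$. The martingale property in Proposition \ref{prop:lipschitz}(i) thus passes to $Y(t)=\eta(t,z(t))$. Letting $t_1\uparrow T$ gives \eqref{eq:pair}--\eqref{eq:boundary}.
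\end{proof}

\subsection{Non-Uniqueness Results}

Both counterexamples use a coupling in which each mode is driven by the next one. Let $(e_k)_{k\ge1}$ be orthonormal, with $r_k:=\langle Re_k,e_k\rangle>0$. Let $\delta_k>0$ satisfy $\sum_k\delta_k/r_k<\infty$, and let $\mu>1$. Define
\begin{equation}\label{eq:shift}
g(x)=\sum_{k\ge1}\frac{\delta_k}{r_k}\,F\Big(\frac{\langle x,e_{k+1}\rangle}{\delta_{k+1}}\Big)e_k,\qquad F(s)=\max\big(-1,\min(1,\mu s)\big).
\end{equation}
This map is bounded. We work in the completed filtration of $W_0$ and set
\[
n_k=\frac1{\delta_k}\Big\langle\Phi(T,0)\bar\xi+\int_0^Tb\,dW_0,\ e_k\Big\rangle,\qquad K_{kj}m=\frac{\delta_j}{r_j\delta_k}\int_0^T\langle a(t)e_j,e_k\rangle\,\E_tm\,dt .
\]
Suppose that random variables $m_k$ with values in $[-1,1]$ satisfy
\begin{equation}\label{eq:chain}
m_k=F\Big(n_k+\sum_{j\ge1}K_{kj}m_{j+1}\Big),\qquad k\ge2 .
\end{equation}
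Then $Y(T)=\sum_j(\delta_j/r_j)m_{j+1}e_j$ defines a solution of \eqref{eq:pair}--\eqref{eq:boundary}. This is a strong equilibrium, and $m_k=F(\langle\bar x(T),e_k\rangle/\delta_k)$.

The operator $K_{kk}$ averages conditional expectations against the probability density $\langle a(t)e_k,e_k\rangle/r_k$. It preserves constants and order, and it has norm one on $L^2(\Omega)$.

\begin{theorem}[Non-Compact Gramian]\label{thm:noncompact}
Suppose that the Gramian $\int_0^TS(t)BB^*S^*(t)\,dt$ is not compact. Let $M$, $G$, $\bar\xi$ and $\sigma_0\in\mathcal L_2(V;H)$ be arbitrary. Then $\|R\|_{\rm ess}>0$, and the following statements hold.
\begin{itemize}
\item[(i)] If $L\|R\|<1$, every bounded $L$-Lipschitz $g$ has exactly one equilibrium on each set-up, and it is strong.
\item[(ii)] If $L\|R\|_{\rm ess}>1$, some bounded $L$-Lipschitz $g$ has a continuum of strong equilibria with mutually singular laws.
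\end{itemize}
\end{theorem}

\begin{proof}
The maps $u\mapsto\int_0^TS(T-t)Bu\,dt$ and $v\mapsto\int_0^T\Phi(T,t)Bv\,dt$ differ by the bounded invertible feedback substitution $v=u+B^*\Pi x$ on $L^2(0,T;U)$. The first is not compact, so neither the second nor $R$ is compact.

(i) The operator $Z\mapsto\int_0^Ta(t)\E_tZ\,dt$ on $L^2(\Omega;H)$ is self-adjoint. Its quadratic form is $\E\int_0^T|B^*\Phi(T,t)^*\E_tZ|^2dt$, which is at most $\|R\|\,\E|Z|^2$ by Jensen's inequality. The equation for $z(T)$ is thus a contraction on any set-up. The contraction preserves functionals of $W_0$, so the equilibrium is strong.

(ii) Choose $\rho<\|R\|_{\rm ess}$ and $\mu>1$ with $\mu^2\le L\rho$. Put $\delta_k=\mu^{-k}$ and $\omega_k=(4\mu)^k$. By the spectral theorem, there is an orthonormal sequence with $\langle Re_k,e_k\rangle\ge\rho$. It tends weakly to zero. By dominated convergence, $\int_0^T|\langle a(t)e_j,e_k\rangle|dt\to0$ as $k\to\infty$ for each fixed $j$, and this integral is symmetric in $j$ and $k$. Likewise, $\|\langle Z,e_k\rangle\|_2\to0$ for every $Z\in L^2(\Omega;H)$. After passing to a subsequence and relabelling, we may assume that
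\[
\|n_k\|_2\le\frac1{\omega_k},\qquad\int_0^T|\langle a(t)e_j,e_k\rangle|\,dt\le\frac{\rho(\mu-1)\delta_k}{4\mu\omega_k}\quad\text{for all }j\ne k .
\]
Since $\sum_j\delta_j=1/(\mu-1)$, it follows that $\sum_{j\ne k}\|K_{kj}\|_{\mathcal L(L^2)}\le1/(4\mu\omega_k)$. By orthonormality, the map \eqref{eq:shift} has Lipschitz constant at most $\mu^2/\rho\le L$.

For $s\in[-1,1]$, let $\mathcal X_s$ be the set of sequences $(m_k)_{k\ge2}$ of $[-1,1]$-valued functionals of $W_0$ such that
\[
\sup_k\omega_k\|m_k-s\mu^{-k}\|_2<\infty .
\]
It is complete for the metric $\mathsf d(m,m')=\sup_k\omega_k\|m_k-m'_k\|_2$. Let $\Theta(m)_k$ denote the right-hand side of \eqref{eq:chain}. Since $F(s\mu^{-k-1})=s\mu^{-k}$,
\[
\|\Theta(m)_k-s\mu^{-k}\|_2\le\mu\Big(\frac1{\omega_k}+\|m_{k+1}-s\mu^{-k-1}\|_2+\frac1{4\mu\omega_k}\Big).
\]
Thus $\Theta$ maps $\mathcal X_s$ into itself. Similarly,
\[
\omega_k\|\Theta(m)_k-\Theta(m')_k\|_2\le\mu\omega_k\Big(\frac1{\omega_{k+1}}+\frac1{4\mu\omega_k}\Big)\mathsf d(m,m')=\frac12\,\mathsf d(m,m').
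\]
Hence \eqref{eq:chain} has a solution in each $\mathcal X_s$. It satisfies $\|\mu^km_k-s\|_2\le C4^{-k}$. In the corresponding equilibrium, $\mu^kF(\langle\bar x(T),e_k\rangle/\delta_k)\to s$ a.s. The laws for different values of $s$ are therefore mutually singular.
\end{proof}

\begin{remark}
When $H$ is infinite-dimensional, the theorem applies to every system that is exactly controllable in time $T$. If $S$ is a unitary group, $B=I$ and $M=G=0$, then $R=TI$. Uniqueness for all bounded $L$-Lipschitz terminal couplings then holds for $T<1/L$ and fails for every $T>1/L$, whatever the trace-class noise. In this class the common noise does not lengthen the horizon of uniqueness at all.
\end{remark}

We turn to parabolic equations, whose Gramians are compact.

\begin{assumption}\label{ass:parabolic}
$U=H$, $B=I$ and $A=-\Lambda$, where $\Lambda$ is self-adjoint and positive with compact inverse. The weights $M$ and $G$ are nonnegative multiples of the identity.
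\end{assumption}

Under this assumption $\Pi$ is diagonal in any eigenbasis of $\Lambda$. If $\Lambda e=\lambda e$, then $\Phi(T,t)e=\phi_\lambda(t)e$, where
\begin{equation}\label{eq:diagonal}
C^{-1}e^{-\lambda(T-t)}\le\phi_\lambda(t)\le e^{-\lambda(T-t)}
\end{equation}
uniformly in $\lambda$.

\begin{proposition}[Critical and Smoother Noises]\label{prop:supercritical}
Let $0<\alpha<1$ and suppose that A\ref{ass:parabolic} holds. Suppose that $\Lambda$ has unit eigenvectors $e_k$, with eigenvalues $\lambda_k$, such that
\begin{equation}\label{eq:lacunary}
4\le\lambda_{k+1}/\lambda_k\le C,\qquad|\sigma_0^*e_k|\le C\lambda_k^{-\gamma_\alpha}.
\end{equation}
Then, for every $T>0$ and $\bar\xi$, some bounded $\alpha$-H\"older $g$ has two strong equilibria with different laws.
\end{proposition}

\begin{proof}
Use \eqref{eq:shift} with $\mu=2$ and $\delta_k=\varepsilon^{-1}\lambda_k^{-1/(1-\alpha)}$, where $\varepsilon>0$ will be chosen small. By \eqref{eq:diagonal}, $r_k\asymp1/\lambda_k$, so $\delta_k/r_k\le C_\varepsilon\delta_{k+1}^\alpha$. Since $\delta_{k+1}\le\delta_k/4$,
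\[
|g(x)-g(x')|^2\le C_\varepsilon\sum_k\delta_k^{2\alpha}\min\big(1,|x-x'|^2/\delta_k^2\big)\le C_\varepsilon|x-x'|^{2\alpha}.
\]
Thus $g$ is bounded and $\alpha$-H\"older. The constants $C$ below do not depend on $\varepsilon$.

The operators $a(t)$ are diagonal, so \eqref{eq:chain} reduces to
\begin{equation}\label{eq:triangular}
m_k=F(n_k+K_{kk}m_{k+1}),\qquad k\ge2 .
\end{equation}
Set $m^n_k=1$ for $k>n$, and define $m_n^n,\dots,m_2^n$ successively by \eqref{eq:triangular}. Since $F$ and $K_{kk}$ preserve order, $m_k^n$ decreases with $n$. The limit $m^+$ solves \eqref{eq:triangular}. Starting from $-1$ gives another solution $m^-$. We show that $\E m_k^+\ge1/2$ when $\varepsilon$ is small. The same argument gives $\E m_k^-\le-1/2$, which completes the proof.

Let $\mathcal H_t\subset L^2(\Omega)$ be the closed subspace of functionals of the increments of $W_0$ after time $t$. By \eqref{eq:diagonal}, \eqref{eq:lacunary} and the identity $\gamma_\alpha+\frac12=\frac1{1-\alpha}$,
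\begin{equation}\label{eq:late}
\|n_k\|_2\le C\varepsilon,\qquad\operatorname{dist}(n_k,\mathcal H_t)\le C\varepsilon e^{-\lambda_k(T-t)} .
\end{equation}
Each $\E_s$ maps $\mathcal H_t$ into itself, and hence so does $K_{kk}$. Composition with $F$ also preserves $\mathcal H_t$. Therefore $d_k(t):=\operatorname{dist}(m_k^n,\mathcal H_t)$ satisfies
\[
d_k(t)\le2d_{k+1}(t)+C\varepsilon e^{-\lambda_k(T-t)},\qquad d_{n+1}=0 .
\]
Iterating, we get $d_{k+1}(t)\le C\varepsilon\sum_{j\ge1}2^je^{-\lambda_{k+j}(T-t)}$.

The operator $\E_t-\E$ is an orthogonal projection that vanishes on $\mathcal H_t$. The density defining $K_{kk}$ is at most $C\lambda_k$. Hence
\[
\|K_{kk}m_{k+1}^n-\E m_{k+1}^n\|_2\le C\lambda_k\int_0^Td_{k+1}(t)\,dt\le C\varepsilon\sum_{j\ge1}2^j\frac{\lambda_k}{\lambda_{k+j}}\le C\varepsilon .
\]
Together with \eqref{eq:late}, this gives $\E m_k^n\ge F(\E m_{k+1}^n)-C\varepsilon$, uniformly in $k\le n$. Choose $\varepsilon$ with $C\varepsilon\le1/2$. Since $F=1$ on $[1/2,\infty)$, backward induction yields $\E m_k^n\ge1/2$ for all $k$ and $n$.
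\end{proof}

\subsection{Sharp Thresholds for the Heat Equation}

Let $-\Lambda$ be the Dirichlet Laplacian on a bounded smooth domain $\mathcal O\subset\mathbb R^d$, and let $H=V=L^2(\mathcal O)$. Suppose that A\ref{ass:parabolic} holds. Fix $T>0$, $\bar\xi\in H$ and $0<\alpha<1$. We call $\sigma_0\in\mathcal L_2(H;H)$ \emph{$\alpha$-restoring} if, for every bounded $\alpha$-H\"older terminal coupling, an equilibrium exists and is unique in law.

\begin{theorem}[Sharp Thresholds]\label{thm:heat}
In this setting the following statements hold.
\begin{itemize}
\item[(i)] Suppose that $\ran\sigma_0=\mathcal D(\Lambda^\gamma)$ with $\gamma>d/4$. Then $\sigma_0$ is $\alpha$-restoring if and only if $\gamma<\frac{1+\alpha}{2(1-\alpha)}$. For every such $\gamma$, each bounded Lipschitz terminal coupling has a unique equilibrium, which is strong.
\item[(ii)] An $\alpha$-restoring Hilbert--Schmidt operator exists if and only if $\alpha>\frac{d-2}{d+2}$.
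\end{itemize}
In the negative cases, uniqueness already fails among strong equilibria.
\end{theorem}

\begin{proof}
Let $(\lambda_n,e_n)$ now denote all the eigenpairs of $\Lambda$, so that $\lambda_n\asymp n^{2/d}$.

(i) By the closed graph theorem, $\sigma_0^{-1}\Lambda^{-\gamma}$ and $\Lambda^\gamma\sigma_0$ are bounded. The first fact and \eqref{eq:diagonal} give
\[
\|c(t)\|\le C\sup_{\lambda>0}\lambda^\gamma e^{-\lambda(T-t)}\le C(T-t)^{-\gamma}.
\]
The positive statements follow from Theorem \ref{thm:holder} and Proposition \ref{prop:lipschitz}, the latter for every $\gamma>d/4$. The second fact gives $|\sigma_0^*e_n|\le C\lambda_n^{-\gamma}$. If $\gamma\ge\gamma_\alpha$, the eigenpairs with indices $n=D^k$ satisfy \eqref{eq:lacunary} for a large integer $D$, and Proposition \ref{prop:supercritical} applies.

(ii) The inequality $\alpha>(d-2)/(d+2)$ is equivalent to $d/4<\gamma_\alpha$. If it holds, take $\sigma_0=\Lambda^{-\gamma}$ with $\gamma$ between these two numbers. If it fails, let $\sigma_0$ be any Hilbert--Schmidt operator. Each block $D^k\le n<2D^k$ contains an index with $|\sigma_0^*e_n|^2\le D^{-k}\|\sigma_0\|^2_{\mathcal L_2}$. For this index,
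\[
|\sigma_0^*e_n|\le C\lambda_n^{-d/4}\le C\lambda_n^{-\gamma_\alpha}.
\]
For large $D$ these eigenpairs satisfy \eqref{eq:lacunary}, and Proposition \ref{prop:supercritical} applies again.
\end{proof}

\section{Concluding Remarks}

In Hilbert spaces, nondegeneracy of the common noise is neither necessary nor sufficient for the restoration of uniqueness. For additive noise and the class of all bounded measurable path-dependent couplings, the deciding property is the zero-class admissibility of $\sigma_0^{-1}BB^*$. For the heat equation, H\"older regularity of a terminal coupling relaxes this requirement by an amount that Theorem \ref{thm:heat} determines exactly. When the Gramian is not compact, even Lipschitz regularity does not suffice. We have not determined the threshold for regular running couplings, and we have not treated multiplicative common noise.

\begin{thebibliography}{99}
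\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006) 221--252.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007) 229--260.
\bibitem{CDL} R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, Ann. Probab. 44 (2016) 3740--3803.
\bibitem{FT} R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, Dyn. Games Appl. 8 (2018) 199--210.
\bibitem{D02} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002) 209--286.
\bibitem{DFT} F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, arXiv:1808.09137.
\bibitem{DV} F. Delarue, A. Vasileiadis, Exploration noise for learning linear-quadratic mean field games, arXiv:2107.00839.
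\bibitem{D19} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, arXiv:1804.03561.
\bibitem{LF24} H. Liu, D. Firoozi, Hilbert space-valued LQ mean field games: an infinite-dimensional analysis, arXiv:2403.01012.
\bibitem{FGG} S. Federico, F. Gozzi, D. Ghilli, Linear-quadratic mean field games in Hilbert spaces, arXiv:2402.14935.
\bibitem{FGS} S. Federico, F. Gozzi, A. \'Swi\c{e}ch, On mean field games in infinite dimension, arXiv:2411.14604.
\bibitem{SW} A. \'Swi\c{e}ch, L. Wessels, Mean field games in Hilbert spaces with degenerate diffusion: a viscosity solution approach, arXiv:2605.12690.
\bibitem{LF26} H. Liu, D. Firoozi, Infinite-dimensional LQ mean field games with common noise: small and arbitrary finite time horizons, arXiv:2601.13493.
\bibitem{GR} D. Ghilli, M. Ricciardi, Linear quadratic mean field games and master equations in Hilbert spaces with common noise, arXiv:2504.00637.
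\bibitem{XLY} G.-Q. Xu, C. Liu, S.-P. Yung, Necessary conditions for the exact observability of systems on Hilbert spaces, Systems Control Lett. 57 (2008) 222--227.
\bibitem{JPP} B. Jacob, J. R. Partington, S. Pott, Zero-class admissibility of observation operators, Systems Control Lett. 58 (2009) 406--412.
\bibitem{MZZ} J. Ma, J. Zhang, Z. Zheng, Weak solutions for forward-backward SDEs: a martingale problem approach, Ann. Probab. 36 (2008) 2092--2125.
\bibitem{WZ} H. Wang, J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.
\bibitem{Tev} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, Stochastic Process. Appl. 118 (2008) 503--515.
\bibitem{FdR} C. Frei, G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, Math. Financ. Econ. 4 (2011) 161--182.
\bibitem{Tsi} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, Theory Probab. Appl. 20 (1975) 416--418.
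\bibitem{CM} P.-E. Chaudru de Raynal, S. Menozzi, Regularization effects of a noise propagating through a chain of differential equations: an almost sharp result, Trans. Amer. Math. Soc. 375 (2022) 1--45.
\bibitem{Kaz} N. Kazamaki, Continuous Exponential Martingales and BMO, Lecture Notes in Mathematics 1579, Springer, 1994.
\bibitem{Ich} A. Ichikawa, Dynamic programming approach to stochastic evolution equations, SIAM J. Control Optim. 17 (1979) 152--174.
\bibitem{DPZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, second ed., Cambridge University Press, 2014.
\bibitem{BL} Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, 2000.
\end{thebibliography}
\end{document}
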